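# A Sharp Integrability Threshold for Leverage Scores of Product Kernels

Claude

*Autonomous unpublished manuscript*

## Abstract

Pauwels, Bach and Vert showed that, for Sobolev kernels, the leverage score at a point is asymptotically an explicit function of the density at that point. Their result requires continuity, and they left product kernels open. We determine how rough the density can be. For a broad class of kernels of mixed smoothness on $\mathbb R^d$, their formula holds almost everywhere as soon as $p(\log^+p)^{d-1}$ is integrable. This threshold is optimal. We construct a product kernel for which, under any weaker integrability condition, the formula can be wrong by an unbounded factor at almost every point. Its spectral density exceeds that of the $\ell_1$ Laplace kernel by a factor which grows as slowly as desired. Some growth is necessary: for the $\ell_1$ Laplace kernel itself, and for kernels of the class within a bounded factor of it, the formula holds almost everywhere for every finite measure.

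## 1 Introduction

Leverage scores quantify the influence of an observation on a ridge estimator. They provide the sampling distributions used in Nyström approximation and kernel quadrature [1, 2]. Since they are expensive to compute, it is useful to know when they can be read from the density of the data.

Pauwels, Bach and Vert [12] studied this question through the regularized Christoffel function $C_\lambda$, the inverse of the population leverage score. Under a localization assumption on the kernel, they proved that

$$C_\lambda(z)\ \sim\ p(z)\,D\big(\lambda/p(z)\big),\qquad\lambda\to0, \tag{1}$$

where $D$ depends only on the kernel. The density $p$ must be bounded, and continuous and positive at $z$. They asked about product kernels, in particular the $\ell_1$ Laplace kernel $e^{-\|x-y\|_1}$.

A general density has no continuity point, so the natural goal is to obtain (1) almost everywhere. Our main contribution is the exact condition under which this is possible across a class of kernels of mixed smoothness:

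$$\int p\,(\log^+p)^{d-1}<\infty. \tag{2}$$

We prove that (2) suffices, and we construct a product kernel for which it cannot be weakened. This kernel is an arbitrarily slowly growing perturbation of the $\ell_1$ Laplace kernel. The unperturbed kernel needs no condition: for every finite measure with absolutely continuous part $p$, and Lebesgue almost every $z$,

$$\lambda^{-1/2}\log^{d-1}(1/\lambda)\;C_\lambda(z)\ \longrightarrow\ 2^{d/2}\pi^{d-1}(d-1)!\,\sqrt{p(z)}.$$

These results have three consequences for sampling. (i) Within our class, scores computed from the density asymptotically dominate the true scores almost everywhere. (ii) Without (2), they may exceed the true scores by an unbounded factor almost everywhere. (iii) For the $\ell_1$ Laplace kernel and a compactly supported density, leverage score sampling converges to sampling proportionally to $\sqrt p$, in every dimension.

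**Organization of the paper.** Section 2 recalls definitions and earlier work. Section 3 states the assumptions and main results. Section 4 gives two further examples. The theorems are proved in Appendix A, using lemmas which are proved in Appendix B.

**Notations.** We write $\hat f(\omega)=\int f(x)e^{-ix^\top\omega}dx$ and $\mathbb N=\{0,1,\dots\}$. For $j\in\mathbb N^d$, let $|j|=\sum_ij_i$, $\min j=\min_ij_i$ and $R_j=\prod_i[-2^{-j_i},2^{-j_i}]$. The vector $(1,\dots,1)$ is $\mathbf 1$, the Lebesgue measure of a set $A$ is $|A|$, and $\asymp$ denotes equality up to constant factors.

## 2 Regularized Christoffel function

### 2.1 Definition

Consider a kernel $q(x-y)$, where $\hat q$ is even, positive, bounded and integrable. Its reproducing kernel Hilbert space $\mathcal H$ has norm $\|f\|_{\mathcal H}^2=(2\pi)^{-d}\int|\hat f|^2/\hat q$. Let $\mu=p\,dx+\mu_s$ be a finite measure with singular part $\mu_s$. Following [12], set

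$$C_\lambda(z)=C_{\lambda,\mu}(z)=\inf\Big\{\int f^2d\mu+\lambda\|f\|_{\mathcal H}^2:\ f\in\mathcal H,\ f(z)=1\Big\}.$$

Let $D(\lambda)$ be the same quantity for Lebesgue measure. By [12, Lemma 1],

$$1/D(\lambda)=g_\lambda(0),\qquad\hat g_\lambda=\hat q/(\hat q+\lambda).$$

### 2.2 Relation with leverage scores for kernel methods

The localization assumption of [12] is that, for some $\varepsilon(\lambda)\to0$,

$$\int_{\|x\|\ge\varepsilon(\lambda)}g_\lambda^2=o\big(\lambda/D(\lambda)\big). \tag{3}$$

It holds for isotropic Matérn kernels and fails for the $\ell_1$ Laplace kernel (Section 4). Chen and Yang [5], building on equivalent kernels [15], obtained a finite sample version of (1) for isotropic Matérn kernels and Lipschitz densities.

For operators with product structure, eigenvalue asymptotics are known for product measures [8] and for smooth bisingular operators [3]. They describe the average leverage score. We know of no earlier pointwise result for product kernels and general measures.

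### 2.3 Relation with orthogonal polynomials

For polynomials, the classical almost everywhere analogues of (1) are due to Máté, Nevai and Totik [9, 17]. They assume local integrability of $\log p$, which restricts the small values of the density. In our setting small values need no restriction, and the obstruction comes from large values.

### 2.4 Relation with differentiation of integrals

We use the theorem of Jessen, Marcinkiewicz and Zygmund [7]: if $|h|(1+\log^+|h|)^{d-1}$ is locally integrable, then for almost every $z$ the averages of $h$ over axis-parallel boxes containing $z$ tend to $h(z)$ as the diameter tends to zero.

Saks [14], using a construction of Bohr, showed that this condition is optimal. Stokolos [16] treated sparse families of rectangles, and our density adapts these constructions. The same threshold governs tensor product spline projections [11]. These results concern linear averages. Here the problem is nonlinear in $p$, and the kernel must select the boxes through the single parameter $\lambda$.

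We also borrow almost orthogonality estimates from atomic decompositions [6], the idea of a reproducing formula with prescribed support from [13], and the Calderón–Zygmund decomposition [4].

## 3 Relating Christoffel functions to rough densities

### 3.1 Assumptions

Let $u(\omega)\in[0,\infty)^d$ have coordinates $u_i=\frac12\log_2(1+\omega_i^2)$.

**Assumption 1.** We have $\hat q(\omega)=2^{-\phi(u(\omega))}$, and there are $1<a\le b$ such that
$$at\le\phi(u+te_i)-\phi(u)\le bt\qquad\text{for all }u\in[0,\infty)^d,\ t\ge0,\ i\le d.$$

Thus the kernel has finite smoothness in each variable. For $j\in\mathbb N^d$, set

$$w_j=2^{-\phi(j)},\qquad m_\lambda(j)=2^{|j|}\min(1,w_j/\lambda),\qquad Z_\lambda=\sum_jm_\lambda(j),\qquad\pi_\lambda=m_\lambda/Z_\lambda.$$

The set $\{\omega:\lfloor u(\omega)\rfloor=j\}$ has measure of order $2^{|j|}$, so $Z_\lambda\asymp1/D(\lambda)$. The probability $\pi_\lambda(j)$ measures the share of the leverage score due to the box $R_j$. The next assumption says that the relevant boxes shrink in every direction.

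**Assumption 2.** As $\lambda\to0$, $\pi_\lambda\{j:\min j=0\}\to0$.

### 3.2 Main result

**Theorem 1.** *Let Assumptions 1 and 2 hold, and let $\mu=p\,dx+\mu_s$ be any finite measure.*

*(i) For Lebesgue almost every $z$ with $p(z)>0$,*
$$\liminf_{\lambda\to0}\frac{C_\lambda(z)}{p(z)D(\lambda/p(z))}\ge1.$$

*(ii) If $\mu_s=0$, then (1) holds wherever $p$ is continuous and positive. If in addition (2) holds, then (1) holds for almost every $z$ with $p(z)>0$.*

**Proof sketch.** We split $g_\lambda$ into pieces attached to the boxes $R_j$. For (i), we move all pieces onto the set where $p$ is nearly $p(z)$ or larger, while preserving their vanishing moments. For (ii), we use as a test function the sum of the pieces whose boxes carry the expected mass.

The following lower bound shows that (2) is optimal.

**Theorem 2.** *Let $d\ge2$, and let $\Lambda:[0,\infty)\to[1,\infty)$ tend to infinity. There is a product kernel, $\hat q(\omega)=\prod_i\hat q_i(\omega_i)$, which satisfies Assumptions 1 and 2 and*
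$$\frac2{1+t^2}\le\hat q_i(t)\le\frac{2\Lambda(|t|)}{1+t^2},$$
*and has the following property. For every nondecreasing $\Phi\ge0$ with $\Phi(t)=o(t\log^{d-1}t)$ at infinity, there is a probability density $p\ge1/2$ on $[0,1]^d$ such that*
$$\int_{[0,1]^d}\Phi(p)<\infty\qquad\text{and}\qquad\limsup_{\lambda\to0}\frac{C_\lambda(z)}{p(z)D(\lambda/p(z))}=\infty\quad\text{for almost every }z\in[0,1]^d.$$

**Proof sketch.** We raise each $\hat q_i$ on frequency bands whose logarithmic positions have distinct sums. A suitable $\lambda$ then selects one band in each coordinate. As $\lambda$ decreases, the kernel runs through a full $d$-parameter family of box shapes. A density of Saks type makes some of these boxes too heavy at almost every point.

### 3.3 Product Matérn kernels

The function $\Lambda$ in Theorem 2 cannot be bounded.

**Theorem 3.** *Let Assumption 1 hold, with $\hat q(\omega)\asymp\prod_i(1+\omega_i^2)^{-s}$ for some $s>1/2$. Then Assumption 2 holds. Moreover, for every finite measure, (1) holds for Lebesgue almost every $z$ with $p(z)>0$.*

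**Proof sketch.** These kernels give comparable weight to all dyadic boxes of a given volume. Heavy boxes may exist at almost every point, but we show that their proportion tends to zero.

**Corollary 1.** *Let $\hat q(\omega)=\kappa\prod_i(1+\omega_i^2)^{-s}$ with $\kappa>0$ and $s>1/2$. Then*
$$\frac1{D(\lambda)}\sim\frac{(\kappa/\lambda)^{1/(2s)}\log^{d-1}(1/\lambda)}{\pi^{d-1}(2s)^d(d-1)!\,\sin(\pi/(2s))},$$
*and $C_\lambda/D(\lambda)\to p^{1-1/(2s)}$ Lebesgue almost everywhere, for every finite measure $\mu$. If $\mu$ has compact support, then $D(\lambda)C_\lambda^{-1}d\mu\to p^{1/(2s)}dx$ in total variation.*

The $\ell_1$ Laplace kernel corresponds to $s=1$ and $\kappa=2^d$.

## 4 Two further examples

Under the assumptions of [12] alone, (1) does not extend from continuity points to almost every point, even for bounded densities.

**Proposition 1.** *There are an integrable kernel on $\mathbb R$ satisfying (3) and $1\le(1+\omega^2)\hat q(\omega)\le3$, and a compact set $F\subset[0,1]$ with $|F|\ge3/4$, such that for $\mu=1_F\,dx$,*
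$$\liminf_{\lambda\to0}C_\lambda(z)/D(\lambda)<1\qquad\text{for every }z\in F.$$

The mechanism is the classical failure of differentiation along short intervals far from the base point, see [10].

The second example shows that convergence in Corollary 1 is at best logarithmic, even for a uniform density.

**Proposition 2.** *For $d\ge2$, the $\ell_1$ Laplace kernel violates (3). If $\mu$ is uniform on $[0,1]^d$, there is $c>0$ such that, for small $\lambda$ and all $z\in[0,1]^d$,*
$$C_\lambda(z)\le\big(1-c/\log(1/\lambda)\big)D(\lambda).$$

## 5 Conclusion and future work

Condition (2) is the exact integrability requirement for relating leverage scores to density almost everywhere throughout our class of kernels. It is unnecessary for product Matérn kernels, and an arbitrarily slowly growing perturbation of the $\ell_1$ Laplace kernel restores it in full.

All results concern population scores in fixed dimension, and finite sample versions are left for future work. The factors in Theorem 2 differ from one another, and we do not know whether its conclusion can hold with identical factors. Products of Matérn kernels with unequal exponents violate Assumption 2 and are not covered.

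## A Proofs

### A.1 Setting and lemmas

Assumptions 1 and 2 hold in this section. Constants $C,c$ may depend on $d,a,b$ and on their subscripts. For a finite signed measure $h$, let $\|h\|_*^2=(2\pi)^{-d}\int\hat q|\hat h|^2$, so that $|\int f\,dh|\le\|f\|_{\mathcal H}\|h\|_*$. Set

$$\|f\|_\lambda^2=\|f\|_2^2+\lambda\|f\|_{\mathcal H}^2,\qquad\|h\|_{\lambda,*}^2=\|h\|_2^2+\lambda^{-1}\|h\|_*^2.$$

Parseval's formula and the definition of $D$ give

$$\|g_\lambda\|_\lambda^2=\|g_\lambda\|_2^2+\lambda^{-1}\|\delta_0-g_\lambda\|_*^2=1/D(\lambda),\qquad f(0)^2\le\|f\|_\lambda^2/D(\lambda). \tag{4}$$

**Lemma 1.** *For every $n$, $\pi_\lambda\{\min j\le n\}\to0$. For every $K\ge1$,*
$$\limsup_{\lambda\to0}\pi_\lambda\{j:|\log_2(w_j/\lambda)|>K\}\le C2^{-cK}.$$

Fix an integer $J\ge2b+3$ and a base level $j_0\in\mathbb N$. Let $\mathcal J=\{j:\min j\ge j_0\}$, and call $j$ *inner* if $\min j>j_0$. The symbol $\beta_j$ denotes a factor bounded by $C$ for inner $j$ and by $C_{j_0}$ otherwise. No other constant depends on $j_0$. By Lemma 1, the indices which are not inner contribute $o(Z_\lambda)$ to $\sum\beta_jm_\lambda(j)$.

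A *$(j,L)$-atom* is a function $h$ supported in $LR_j$, with $|h|\le L2^{|j|}$, such that
$$\int x_i^rh\,dx_i=0\quad\text{whenever }0\le r<J\text{ and }j_i>j_0.$$

**Lemma 2.** *Let $h_j$, $j\in\Gamma\subset\mathcal J$, be $(j,L)$-atoms with $\|h_j\|_1\le\eta$. Then*
$$\Big\|\sum_\Gamma h_j\Big\|_2^2\le C_L\eta^{1/3}\sum_\Gamma2^{|j|},\qquad\Big\|\sum_\Gamma h_j\Big\|_*^2\le C_L\eta^2\sum_\Gamma\beta_j2^{|j|}w_j.$$
*Infinite sums are defined through their Fourier transforms, which converge absolutely. This lemma only requires $J\ge1$ and $2J+1>b$.*

Let $Y=(Y_1,\dots,Y_J)$ have independent coordinates, with smooth densities supported in disjoint compact subintervals of $(0,1)$. Let $\ell_r$ be the Lagrange polynomials of these nodes, and let $I(Y)=\sum_r\ell_r(0)\delta_{Y_r}$. The weights $\ell_r(0)$ are bounded and invariant under dilation of $Y$. Define

$$\zeta_n=\mathbb E\,I(2^{-n}Y),\qquad\psi_{j_0}=\zeta_{j_0},\qquad\psi_n=\zeta_n-\zeta_{n-1}\ \ (n>j_0),\qquad\Psi_j=\psi_{j_1}\otimes\dots\otimes\psi_{j_d}.$$

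We have $\int P\zeta_n=P(0)$ for polynomials of degree less than $J$. Hence $\Psi_j$ is a smooth $(j,C)$-atom supported in $[0,1]^d$. By telescoping, $\sum_{\mathcal J}\hat\Psi_j=1$.

Given $K$, let $\Gamma$ be the set of inner indices with $|\log_2(w_j/\lambda)|\le K$, and let $\Gamma^+=\{j\in\mathcal J\setminus\Gamma:w_j>\lambda\}$. Both sets are finite.

**Lemma 3.** *For every $\epsilon>0$ there are $K$ and $L=2^r$, independent of $j_0$, with the following property. For small $\lambda$, there are smooth $(j,L)$-atoms $\gamma_j$, $j\in\Gamma$, such that for every $G\subset\Gamma$,*
$$\Big\|g_\lambda-\sum_G\gamma_j\Big\|_\lambda^2\le\big(\epsilon+C\pi_\lambda(\Gamma\setminus G)\big)Z_\lambda,\qquad\Big\|g_\lambda-\sum_{\Gamma^+}\Psi_j-\sum_\Gamma\gamma_j\Big\|_{\lambda,*}^2\le\epsilon Z_\lambda.$$

The next two lemmas move atoms off a Borel set $B$. For $h\ge0$, define

$$M_i^nh(x)=\sup_{l\ge n}2^{l-1}\int_{|t|\le2^{-l}}h(x+te_i)\,dt,\qquad\mathcal M^n=M_1^n\cdots M_d^n,$$

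where $l$ ranges over the integers.

**Lemma 4.** *Let $j$ be inner, let $\gamma$ be a $(j,L)$-atom with $L\ge1$, and suppose that $|B\cap LR_j|\le\delta|LR_j|$. There is a $(j,C_L)$-atom $\tilde\gamma$ which vanishes on $B$ and satisfies $\|\tilde\gamma-\gamma\|_1\le C_L\delta$.*

**Lemma 5.** *For every $\eta>0$ there is $\delta>0$, independent of $j_0$, with the following property. If $\mathcal M^{j_0}1_B(0)\le\delta$, there are $(j,C)$-atoms $\tilde\Psi_j$, $j\in\mathcal J$, which vanish on $B$, satisfy $\|\tilde\Psi_j-\Psi_j\|_1\le\eta$, and whose Fourier transforms sum to $1$.*

### A.2 Proof of Theorem 1

We use the scaling identity $C_{\lambda,t\mu}=tC_{\lambda/t,\mu}$ throughout.

**Lower bound.** Let $E$ be a Borel set with complement $B$. For bounded $h\ge0$, the one-dimensional Lebesgue theorem gives $M_i^nh\downarrow h$ almost everywhere. For any $n_1,\dots,n_d$ we have $\lim_n\mathcal M^n1_B\le M_1^{n_1}\cdots M_d^{n_d}1_B$. Letting $n_1,\dots,n_d$ tend to infinity in turn shows that $\mathcal M^n1_B(z)\to0$ for almost every $z\in E$. We claim that, at every such point,

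$$\liminf_{\lambda\to0}C_{\lambda,1_E}(z)/D(\lambda)\ge1. \tag{5}$$

Take $z=0$. Fix $\epsilon>0$, and take $K$ and $L=2^r$ from Lemma 3. Given $\eta\in(0,1)$, choose $j_0\ge r$ with $\mathcal M^{j_0-r}1_B(0)$ sufficiently small. This quantity bounds both $\mathcal M^{j_0}1_B(0)$ and the proportion of $B$ in each $LR_j$, $j\in\mathcal J$. Lemmas 4 and 5 therefore give atoms $\tilde\gamma_j$ and $\tilde\Psi_j$ with $L^1$ errors at most $\eta$. Set

$$\tilde g=\sum_{\Gamma^+}\tilde\Psi_j+\sum_\Gamma\tilde\gamma_j,\qquad e=\sum_{\Gamma^+}(\tilde\Psi_j-\Psi_j)+\sum_\Gamma(\tilde\gamma_j-\gamma_j).$$

On $\Gamma^+\cup\Gamma$ we have $2^{|j|}\le2^Km_\lambda(j)$. Lemma 2 thus gives $\|e\|_2^2\le C_{K,L}\eta^{1/3}Z_\lambda$.

Both families $(\Psi_j)$ and $(\tilde\Psi_j)$ sum to $\delta_0$, so the first sum in $e$ equals $-\sum_{\mathcal J\setminus\Gamma^+}(\tilde\Psi_j-\Psi_j)$. On $\mathcal J\setminus\Gamma^+$ we have $2^{|j|}w_j/\lambda\le2^Km_\lambda(j)$. Lemma 2 thus gives $\lambda^{-1}\|e\|_*^2\le(C_{K,L}\eta^2+o(1))Z_\lambda$.

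Choose $\eta$ small in terms of $\epsilon,K,L$. Together with Lemma 3, these bounds give $\|\tilde g-g_\lambda\|_{\lambda,*}^2\le C\epsilon/D(\lambda)$ for small $\lambda$.

Let $f\in\mathcal H$ with $f(0)=1$. Since $\tilde g$ vanishes on $B$, we have $1=\int_Ef\tilde g+\int f\,d(\delta_0-\tilde g)$. By the Cauchy–Schwarz inequality,

$$1\le\Big(\int_Ef^2+\lambda\|f\|_{\mathcal H}^2\Big)\Big(\|\tilde g\|_2^2+\lambda^{-1}\|\delta_0-\tilde g\|_*^2\Big).$$

By (4) and the triangle inequality, the second factor is at most $(1+C\sqrt\epsilon)^2/D(\lambda)$. This proves (5).

Apply (5) to $E=\{p\ge t\}$ for every rational $t>0$. For almost every $z$ and every such $t<p(z)$,

$$C_\lambda(z)\ge(1-o(1))\,tD(\lambda/t)\ge(1-o(1))\,tD(\lambda/p(z)).$$

Letting $t\uparrow p(z)$ proves (i). The argument also applies at every continuity point with $p(z)>0$, since $E$ is then a neighborhood of $z$.

**Upper bound.** Let $\rho_z=|\mu-p(z)\,dx|$. For a positive measure $\rho$, define

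$$A_j\rho(z)=\sup_{l\in\mathbb N^d}2^{-|l|/4}\,\frac{\rho(z+R_{j+l})}{|R_{j+l}|}.$$

We show that the upper bound in (1) holds whenever $p(z)>0$ and

$$\pi_\lambda\{j:A_j\rho_z(z)>\eta\}\to0\qquad\text{for every }\eta>0. \tag{6}$$

By translation and scaling, take $z=0$ and $p(0)=1$. Fix a small $\epsilon>0$, take $K$ and $L=2^r$ from Lemma 3, and set $j_0=r$. Let

$$G=\{j\in\Gamma:A_{j-r\mathbf 1}\rho_0(0)\le\eta\},\qquad f=\sum_G\gamma_j.$$

Since $m_\lambda(j)\le2^{rd}m_\lambda(j-r\mathbf 1)$, condition (6) gives $\pi_\lambda(\Gamma\setminus G)\to0$. For small $\lambda$, Lemma 3 and (4) yield

$$f(0)\ge(1-C\sqrt\epsilon)/D(\lambda),\qquad\|f\|_\lambda^2\le(1+C\sqrt\epsilon)/D(\lambda).$$

Inequality (11) in the proof of Lemma 2 implies

$$f^2\le C_L\sum_{j\in G}4^{|j|}\sum_{l\in\mathbb N^d}2^{|l|/2}\,1_{R_{j-r\mathbf 1+l}}.$$

This holds on the coordinate hyperplanes too, where the right side is infinite whenever $f\ne0$. Integrating gives

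$$\int f^2d\rho_0\le C_L\eta\sum_G2^{|j|}\sum_l2^{-|l|/4}\le C_{K,L}\eta Z_\lambda.$$

Finally, $C_\lambda(0)\le(\|f\|_\lambda^2+\int f^2d\rho_0)/f(0)^2$. Letting $\lambda$, then $\eta$, then $\epsilon$ tend to zero gives $\limsup C_\lambda(0)/D(\lambda)\le1$.

By Lemma 1, (6) holds if $\rho_z(z+R_j)/|R_j|\to0$ as $\min j\to\infty$. When $\mu_s=0$, this is true at continuity points. Under (2) it is true almost everywhere, by the theorem of [7] applied to $|p-t|$ for rational $t$. This proves (ii). ∎

### A.3 Proof of Theorem 2

**The kernel.** Let $N_1\le N_2\le\cdots$ list each integer $N\ge d$ exactly $2^N$ times. Stage $k$ uses $N=N_k$, a height $\Theta_k>\Theta_{k-1}$ with $\Theta_0=0$, and an even integer $n=n_k$. Its centers are

$$c_{i,r}=nr(N+1)^{i-1},\qquad1\le i\le d,\quad1\le r\le N.$$

Around each center, place a trapezoidal function which equals $\Theta_k$ within distance $n/(8d)$ and vanishes beyond distance $n/(4d)$. Let $\theta_i$ be the sum of the trapezoids of coordinate $i$ over all stages. Set

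$$\theta(u)=\sum_i\theta_i(u_i),\qquad\phi(u)=2\sum_iu_i-d-\theta(u).$$

This defines a product kernel with $\hat q_i(\omega_i)=2^{1+\theta_i(u_i)}/(1+\omega_i^2)$.

We choose $\Theta_k$ first and $n_k$ afterwards. Taking each $n_k\ge N_k^2$ large enough ensures that:

- the intervals $[n_k/2,\,2n_k(N_k+1)^d]$ are disjoint and increasing;
- each $\theta_i$ is $\frac12$-Lipschitz, with $2^{d\theta_i(u)}\le1+u$;
- the upper bound involving $\Lambda$ holds.

Assumption 1 then holds with $a=3/2$ and $b=5/2$.

Write $\lambda=2^{d-2t}$ and $y(j)=|j|-t-\theta(j)/2$. Then

$$m_\lambda(j)=2^{t+\theta(j)/2-|y(j)|}.$$

A unit step in any coordinate increases $y$ by at least $3/4$. Hence $\sum2^{-|y(j)|}\le C$ on every axis-parallel line. Since $2^{\theta(j)}\le1+|j|$, the indices with $|j|>2t$ have total mass at most $\sum_{|j|>2t}(1+|j|)2^{2t-|j|}\le Ct^d$.

The remaining indices with $\min j=0$ lie on $O(t^{d-2})$ lines, so their mass is $O(2^tt^{d-3/2})$. The indices with $|j|=\lfloor t\rfloor$ show that $Z_\lambda\ge c2^tt^{d-1}$. Assumption 2 follows.

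**Selection of a shape.** For a stage $k$ and $r\in\{1,\dots,N\}^d$, define

$$t=\sum_ic_{i,r_i},\qquad\lambda_{k,r}=2^{d-2t},\qquad W_{k,r}=\{j:|j_i-c_{i,r_i}|\le n/(4d)\text{ for all }i\}.$$

We can choose the parameters so that, for every $r$,

$$\pi_{\lambda_{k,r}}(W_{k,r})\ge1-1/k. \tag{7}$$

To see this, take any $j_2,\dots,j_d$ within $n/(16d^2)$ of their centers, and choose $j_1$ with $\big||j|-t-d\Theta_k/2\big|\le1$. For large $n$, every coordinate lies on its plateau. Therefore

$$Z_\lambda\ge c\,n^{d-1}2^{t+d\Theta_k/2}.$$

Now let $j\notin W_{k,r}$ with $|j|\le2t$. Since $t\le n(N+1)^d$, only stages up to $k$ affect $\theta(j)$. There are two cases.

1. Some coordinate misses all trapezoids of stage $k$. Then $\theta(j)\le(d-1)\Theta_k+\Theta_{k-1}$. These indices lie on $O(t^{d-1})$ lines, so their probability is at most $C(N+1)^{d(d-1)}2^{-(\Theta_k-\Theta_{k-1})/2}$.
2. The index belongs to $W_{k,r'}$ with $r'\ne r$. By uniqueness of expansions in base $N+1$, the corresponding values of $t$ differ by at least $n$. Hence $|y(j)|\ge3n/4-d\Theta_k/2$, and the total probability of these indices tends to zero as $n\to\infty$.

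The probability of $|j|>2t$ also tends to zero, uniformly in the later stages. Choosing $\Theta_k$ large, and then $n_k$ large, gives (7). The kernel is now fixed.

**The density.** Let $\varepsilon_l$ be the Rademacher function determined by the $l$-th binary digit. For stage $k$, define on $[0,1]^d$

$$P_k(x)=\prod_{i=1}^d\prod_{r=1}^N\big(1+\varepsilon_{c_{i,r}-n/2}(x_i)\big).$$

It equals $2^{dN}$ on a set of measure $2^{-dN}$ and vanishes elsewhere.

For $r\in\{1,\dots,N\}^d$ with $|r|=N$, let $U_{k,r}$ be the set where, for each $i$, the first $r_i$ of these signs in coordinate $i$ are positive and the next one is negative. These sets are disjoint. Their union $U_k$ has measure

$$\binom{N-1}{d-1}2^{-N-d}\ge cN^{d-1}2^{-N}.$$

Different stages use different digits, so the sets $U_k$ are independent.

Replacing $\Phi(t)$ by $\Phi(t)+t$, we may assume that $\Phi(t)\ge t$. For each integer $H\ge1$, the hypothesis on $\Phi$ allows us to choose $N=N(H)$, strictly increasing in $H$, with

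$$\lceil2^N/N^{d-1}\rceil\;2^{-dN}\,\Phi\big(H2^{(d-1)N}\big)\le2^{-H}. \tag{8}$$

Select $\lceil2^N/N^{d-1}\rceil$ stages with $N_k=N(H)$, and put $H_k=H$ for these stages. On the cube, let

$$p_0=\max\Big(1,\ \sup_{k\text{ selected}}H_k2^{-N_k}P_k\Big),\qquad p=p_0\Big/\int p_0.$$

By (8), only finitely many selected $P_k$ are nonzero at almost every point. Also $\int\Phi(p_0)\le\Phi(1)+1$ and $1\le\int p_0\le2$. Thus $p\ge p_0/2\ge1/2$, and $\Phi(p)$ is integrable.

For each $H$, the selected stages contribute at least $c$ to $\sum|U_k|$. By the second Borel–Cantelli lemma, almost every $z$ belongs to $U_k$ for infinitely many selected $k$.

**Divergence.** Fix such a point $z$ and a number $T\ge1$. Let $k$ be a selected stage with $z\in U_{k,r}$, and let $\lambda=\lambda_{k,r}$. Suppose that some $f\in\mathcal H$ satisfies

$$f(z)=1,\qquad\int f^2p_0+\lambda\|f\|_{\mathcal H}^2\le T/Z_\lambda. \tag{9}$$

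We show that this is impossible for large $k$.

Let $I_l(z_i)$ be the dyadic interval of length $2^{-l}$ containing $z_i$. Define the Haar kernels

$$h_j=\bigotimes_i\big(2^{j_i}1_{I_{j_i}(z_i)}-2^{j_i-1}1_{I_{j_i-1}(z_i)}\big),$$

omitting the second term when $j_i=0$. They are orthogonal, are supported in the cube, and sum to $\delta_z$. They are translates of $(j,2)$-atoms with $J=1$ and $j_0=0$. Lemma 2 applies because $b<3$.

Let $G=\{j\in W_{k,r}:|\log_2(w_j/\lambda)|\le K\}$ and $v=\sum_Gh_j$. Split $\delta_z-v$ according to whether $w_j>\lambda$. Bound the part with $w_j>\lambda$ in $L^2$ and the other part in $\|\cdot\|_*$. Since $p_0\ge1$ on the cube, (9) gives

$$\Big|1-\int fv\Big|^2\le CT\,\pi_\lambda(\mathbb N^d\setminus G).$$

By (7) and Lemma 1, we can fix $K=K(T)$ so that $\int fv\ge3/4$ for large $k$.

Let $P$ be the product of the factors of $P_k$ whose index exceeds $r_i$ in coordinate $i$. On the support of $v$, the other $N$ factors take the same value as at $z$, namely $2$. Hence $p_0\ge H_kP$ there. Moreover, $P$ has mean one and depends on finer digits than $v$, so

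$$\int v^2P=\int v^2\le\sum_G2^{|j|}\le2^KZ_\lambda. \tag{10}$$

Next, $P-1$ is a sum of fewer than $2^{dN}$ nonconstant products $\chi$ of Rademacher functions. For $j\in G$, the function $h_j\chi$ is a tensor product of functions of $L^1$ norm one. Its $i$-th factor has mean zero on every dyadic interval of length $2^{1-l_i}$. Here $l_i=j_i$ if $\chi$ does not involve $x_i$, and otherwise $l_i\ge j_i+n/4$ is the finest digit involved. Consequently,

$$|\widehat{h_j\chi}(\omega)|\le\prod_i\min(1,2^{1-l_i}|\omega_i|).$$

Estimate (12) in the proof of Lemma 2, together with $a=3/2$, gives

$$\|h_j\chi\|_*^2\le C2^{|l|}w_l\le C2^{-n/8}2^{|j|}w_j\le C2^{K-n/8}\lambda Z_\lambda.$$

The set $G$ has at most $n^d$ elements, and $n\ge N^2$. It follows that

$$\Big|\int fv(P-1)\Big|\le C_K\sqrt T\,n^d\,2^{dN-n/16}\longrightarrow0\qquad(k\to\infty).$$

Thus $\int fvP\ge1/2$ for large $k$. By the Cauchy–Schwarz inequality, (9) and (10),

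$$\frac14\le\frac1{H_k}\Big(\int f^2p_0\Big)\Big(\int v^2P\Big)\le\frac{2^KT}{H_k}.$$

This is false for large $k$, since $H_k\to\infty$.

Hence $C_{\lambda,p}(z)\ge\frac12C_{\lambda,p_0}(z)\ge T/(2Z_\lambda)$ along a sequence $\lambda\to0$. Finally, $T$ is arbitrary, $Z_\lambda\asymp1/D(\lambda)$, and $p(z)D(\lambda/p(z))\le\max(1,p(z))D(\lambda)$. ∎

### A.4 Proofs for Section 3.3

Call $X\subset\mathbb N^d$ *thin* if $\#\{j\in X:|j|=n\}=o(n^{d-1})$.

**Lemma 6.** *Let $\mu$ be a finite measure. For almost every $z$ and every $\eta>0$, the set $\{j:A_j\rho_z(z)>\eta\}$ is thin.*

**Proof of Theorem 3.** Let $t=\log_2(1/\lambda)/(2s)$. Since $w_j\asymp2^{-2s|j|}$, there are constants depending on the kernel such that $Z_\lambda\ge c2^tt^{d-1}$ and

$$\pi_\lambda(j)\le Ct^{1-d}\,2^{-c\,||j|-t|}.$$

Thus $\pi_\lambda(X)\to0$ for every thin set $X$. This gives Assumption 2. By Lemma 6, it also gives (6) almost everywhere. The two bounds of Section A.2 complete the proof. ∎

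**Proof of Corollary 1.** The hyperbolic cross $\{\omega:\prod_i(1+\omega_i^2)^{1/2}\le T\}$ has volume $V(T)\sim2^dT\log^{d-1}T/(d-1)!$. Integration by parts and dominated convergence give

$$\frac1{D(\lambda)}\sim(2\pi)^{-d}\,V\big((\kappa/\lambda)^{1/(2s)}\big)\int_0^\infty\frac{dy}{1+y^{2s}}.$$

The last integral equals $\pi/(2s\sin(\pi/(2s)))$, which proves the first formula. Theorem 3 gives the limit where $p>0$. Where $p=0$, add a small multiple of a Gaussian density and use monotonicity in $\mu$.

Suppose that $\mu$ has compact support. Let $\Sigma_\mu$ be its covariance operator on $\mathcal H$, and set

$$\mathcal N_\lambda(\mu)=\int C_{\lambda,\mu}^{-1}\,d\mu=\operatorname{tr}\big(\Sigma_\mu(\Sigma_\mu+\lambda I)^{-1}\big).$$

By the lemmas of Fatou and Scheffé, it suffices to prove that $\limsup D(\lambda)\mathcal N_\lambda(\mu)\le\int p^{1/(2s)}$.

Let $Q$ be a cube containing the unit neighborhood of the support. For $\epsilon<1$, let $p_\epsilon$ be $\epsilon1_Q$ plus the convolution of $\mu$ with the uniform density on the centered ball of radius $\epsilon$. The functional $\mathcal N_\lambda$ is increasing, concave and translation invariant. Hence $\mathcal N_\lambda(\mu)\le\mathcal N_\lambda(p_\epsilon)$.

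For any $z\in Q$, the atoms $\Psi_j$ with $j_0=0$ are supported in $Q$ after coordinate reflections and translation to $z$. Splitting their sum according to whether $w_j>\lambda$, Lemma 2 gives

$$f(z)^2\le CZ_\lambda\Big(\int_Qf^2+\lambda\|f\|_{\mathcal H}^2\Big).$$

Thus $D(\lambda)/C_{\lambda,p_\epsilon}\le C/\epsilon$ on $Q$. Dominated convergence yields $D(\lambda)\mathcal N_\lambda(p_\epsilon)\to\int p_\epsilon^{1/(2s)}$. As $\epsilon\to0$, the integrands converge almost everywhere to $p^{1/(2s)}$ and are bounded in $L^{2s}(Q)$. Since $2s>1$, their integrals converge. ∎

### A.5 Proofs for Section 4

If $\mu=1_E\,dx$, the test function $D(\lambda)g_\lambda(\cdot-z)$ gives

$$\frac{C_\lambda(z)}{D(\lambda)}\le1-D(\lambda)\int_{z+x\notin E}g_\lambda(x)^2dx.$$

In both proofs, it remains to bound the last integral from below.

**Proof of Proposition 1.** For $l\ge4$ and $1\le r\le2^l$, set $t_{l,r}=rh_l$ and $\Omega_{l,r}=32^{l+r}/h_l$. Here the $h_l\le2^{-l}$ are powers of two. They decrease so fast that the bands $[\Omega_{l,r}/4,4\Omega_{l,r}]$ are disjoint and $t_{l,r}\le\Omega_{l,r}^{-1/2}$.

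Let $0\le\chi\le1$ be smooth, supported in $[1/4,4]$, and equal to one on $[1/2,2]$. Define

$$\hat q(\omega)=\frac{2+\sum_{l,r}\chi(|\omega|/\Omega_{l,r})\cos(t_{l,r}\omega)}{1+\omega^2},\qquad F=[0,1]\setminus\bigcup_lh_l\big(2^l\mathbb Z+(-1,1)\big).$$

Then $|F|\ge1-\sum_{l\ge4}2^{1-l}=3/4$ and $D(\lambda)\asymp\sqrt\lambda$.

The function $V=1/\hat q$ satisfies $|V^{(n)}|\le C_nV(1+|\omega|)^{-n/2}$. In particular $\hat q$ and $\hat q'$ belong to $L^2$, so $q\in L^1$. Differentiating $\hat g_\lambda=(1+\lambda V)^{-1}$ six times gives $|\hat g_\lambda^{(6)}|\le C\lambda/(1+|\omega|)$. Thus $\int x^{12}g_\lambda^2\le C\lambda^2$, and (3) holds with $\varepsilon(\lambda)=\lambda^{1/12}$.

Write $t=t_{l,r}$, $\Omega=\Omega_{l,r}$ and $\lambda=\Omega^{-2}$. Let $v\ne0$ be a Schwartz function such that $\hat v$ is even, nonnegative and supported in $1/2\le|\xi|\le2$. As $l\to\infty$, we have $t\Omega\to\infty$ uniformly in $r$. Parseval's formula and periodic averaging give

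$$\int g_\lambda(x)\,v(\Omega(x-t))\,dx\longrightarrow\frac1{4\pi^2}\int\hat v(\xi)\int_0^{2\pi}\frac{(2+\cos y)\cos y}{2+\cos y+\xi^2}\,dy\,d\xi.$$

The limit is positive, because $(2+\cos y)/(2+\cos y+\xi^2)$ is strictly increasing in $\cos y$. Since $\|g_\lambda\|_2^2\le C\Omega$, the region $|x-t|>A/\Omega$ contributes at most $C\|v1_{|y|>A}\|_2$. For a fixed large $A$ and all large $l$, the Cauchy–Schwarz inequality therefore gives

$$\int_{|x-t|\le A/\Omega}g_\lambda^2\ge c\,\Omega\ge c'/D(\lambda).$$

For every $z$ and $l$, some $r$ places $z+t_{l,r}$ within $h_l/2$ of $2^lh_l\mathbb Z$. For large $l$ we have $A/\Omega<h_l/2$, so the above interval, translated by $z$, misses $F$. ∎

**Proof of Proposition 2.** Write $\omega=(\omega_1,\omega')$ and $\alpha=2^d\lambda^{-1}\prod_{i\ge2}(1+\omega_i^2)^{-1}$. The inverse Fourier transform of $\hat g_\lambda$ in $\omega_1$ is

$$\frac{\alpha}{2\sqrt{1+\alpha}}\,e^{-\sqrt{1+\alpha}\,|x_1|}.$$

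The set $\{\omega':1\le\alpha\le2\}$ has volume of order $\lambda^{-1/2}\log^{d-2}(1/\lambda)$. Parseval's formula and Corollary 1 give

$$D(\lambda)\int_{|x_1|>1}g_\lambda^2\ge c/\log(1/\lambda),$$

which proves both claims. ∎

## B Additional Lemmas

Let $\tau_j(\omega)=2^{\|u(\omega)-j\|_1}$. For $\sigma>0$ we have

$$\sum_j\tau_j^{-\sigma}\le C_\sigma,\qquad\int\tau_j^{-2}d\omega\le C2^{|j|},\qquad\tau_j^{-b}\le\hat q/w_j\le\tau_j^b.$$

**Proof of Lemma 1.** The first claim follows from Assumption 2 and $m_\lambda(j+e_i)\le2m_\lambda(j)$.

For the second, consider a line $\{(n,j'):n\in\mathbb N\}$. If $w_{(0,j')}\le\lambda$, each step multiplies $m_\lambda$ by at most $2^{1-a}$. Such lines have total mass at most $C\sum_{j'}m_\lambda(0,j')=o(Z_\lambda)$.

On any other line, let $n_0$ be the last index with $w_{(n_0,j')}>\lambda$. Then

$$m_\lambda(n,j')\le C2^{-c|n-n_0|}m_\lambda(n_0,j'),\qquad|\log_2(w_{(n,j')}/\lambda)|\le b(|n-n_0|+1).$$

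Summing the geometric tails proves the claim. ∎

**Proof of Lemma 2.** We have $\sum_j1_{LR_j}(x)\prod_i|2^{j_i}x_i|^{1/2}\le C_L$. Off the coordinate hyperplanes, the Cauchy–Schwarz inequality gives

$$\Big(\sum_\Gamma h_j(x)\Big)^2\le C_L\sum_\Gamma h_j(x)^2\prod_i|2^{j_i}x_i|^{-1/2}. \tag{11}$$

Integrate each term, rescale to $[-L,L]^d$, and apply Hölder's inequality with exponents $3$ and $3/2$. The result is at most $C_L2^{|j|}(L^5\eta)^{1/3}$, which proves the first bound.

Subtracting Taylor polynomials from $e^{-ix_i\omega_i}$ and using the vanishing moments gives

$$|\hat h_j(\omega)|\le C_L\beta_j\eta\prod_i2^{-J(j_i-u_i)_+}.$$

This is summable in $j$. Assumption 1 gives $\hat q\le w_j\prod_i2^{b(j_i-u_i)_+-a(u_i-j_i)_+}$. For a fixed $0<\sigma<\min(a-1,2J+1-b)$, integration over dyadic blocks yields

$$\int\hat q\,\tau_j^\sigma\prod_i2^{-2J(j_i-u_i)_+}d\omega\le C2^{|j|}w_j\Big(\sum_{l\ge0}\big(2^{(1+\sigma-a)l}+2^{(b+\sigma-2J-1)l}\big)\Big)^d\le C2^{|j|}w_j. \tag{12}$$

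The second bound follows from $|\sum\hat h_j|^2\le C_\sigma\sum\tau_j^\sigma|\hat h_j|^2$. ∎

**Proof of Lemma 3.** Suppose that $|\hat h|\le\sum_jc_j\tau_j^{-b-2}$. Then $|\hat h|^2\le C\sum_jc_j^2\tau_j^{-2b-3}$, and hence

$$\|h\|_\lambda^2\le C\sum_j2^{|j|}(1+\lambda/w_j)c_j^2,\qquad\|h\|_{\lambda,*}^2\le C\sum_j2^{|j|}(1+w_j/\lambda)c_j^2. \tag{13}$$

Put $\xi_i=2^{-j_i}\omega_i$. For inner $j$, smoothness and vanishing moments give $|\hat\Psi_j|\le C\prod_i\min(|\xi_i|,|\xi_i|^{-1})^J$. For all $j\in\mathcal J$,

$$|\hat\Psi_j|\le\beta_j\tau_j^{-J},\qquad\hat g_\lambda\le\min(1,w_j/\lambda)\tau_j^b,\qquad1-\hat g_\lambda\le\min(1,\lambda/w_j)\tau_j^b.$$

We first construct, for $\eta>0$ and inner $j$, an atom with

$$|\hat\gamma_j-\hat g_\lambda\hat\Psi_j|\le\eta\,\tau_j^{-b-2}. \tag{14}$$

The function $F(\xi)=\hat g_\lambda(\omega)$ is even, takes values in $[0,1]$, and is locally Lipschitz with $|\partial_iF|\le b/|\xi_i|$. Convolve $F1_{[-2A,2A]^d}$ with the product Fejér probability density whose inverse Fourier transform is supported in $[-A',A']^d$. Call the result $\tilde F$, and set $\hat\gamma_j(\omega)=\tilde F(\xi)\hat\Psi_j(\omega)$.

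Outside the region $\{A^{-1}\le|\xi_i|\le A\text{ for all }i\}$, we have $|\hat\Psi_j|\le CA^{-1}\tau_j^{1-J}$ and $|\tilde F-F|\le1$. Inside it, $\tilde F\to F$ as $A'\to\infty$, uniformly in $\xi$, $j$ and $\lambda$. Choosing $A$ and then $A'$ large gives (14). The inverse Fourier transform of $\tilde F$ is real, bounded by $(4A)^d$ and supported in $[-A',A']^d$. Thus $\gamma_j$ is a smooth $(j,L)$-atom, for a power of two $L$ independent of $j$, $j_0$ and $\lambda$.

Now expand $\hat g_\lambda=\sum_{\mathcal J}\hat g_\lambda\hat\Psi_j$ and apply (13). For the first estimate, take $c_j=\eta$ on $G$ and $c_j=\beta_j\min(1,w_j/\lambda)$ elsewhere. For the second, take $c_j=\eta$ on $\Gamma$ and $c_j=\beta_j\min(w_j/\lambda,\lambda/w_j)$ elsewhere. By Lemma 1, both squared norms are at most

$$\big(C2^{-cK}+C_K\eta^2+o(1)\big)Z_\lambda,$$

with an additional term $C\pi_\lambda(\Gamma\setminus G)Z_\lambda$ in the first case. Choose $K$ large and then $\eta$ small. ∎

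**Proof of Lemma 4.** Rescale the box to $[-L,L]^d$, preserving $L^1$ norms. Take independent copies $Y^1,\dots,Y^d$ of $Y$, with Lagrange polynomials $\ell^i_r$. For $x\in[-L,L]^d$, set

$$S_x=\bigotimes_{i=1}^d\Big(\delta_{x_i}-\sum_r\ell_r^i(x_i)\,\delta_{Y^i_r}\Big).$$

This random measure is carried by a grid of $(J+1)^d$ points and has total variation at most $C_L$. It has $J$ vanishing moments in each variable. Expanding the product and using the moments of $\gamma$ shows that $\int\gamma(x)S_x\,dx=\gamma$. Define

$$\tilde\gamma=\mathbb E\int\gamma(x)\,1\{\text{the grid of }S_x\text{ misses }B\}\,S_x\,dx.$$

This measure has the required moments and vanishes on $B$. Under $dx\otimes\mathbb P$, each grid point has a density bounded by $C_L$. Hence $\tilde\gamma$ has a density bounded by $C_L$. For the same reason, the discarded grids have measure at most $C_L\delta$, which gives the $L^1$ bound. ∎

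**Proof of Lemma 5.** We use induction on $d$, with $J$ fixed. In dimension zero, $\delta<1$ forces $B$ to be empty, and we take the constant $1$.

Let $\delta'$ correspond to an error $\eta'$ in dimension $d-1$. Write $B_t=\{x':(t,x')\in B\}$, and call $t$ *good* if $\mathcal M^{j_0}1_{B_t}(0)\le\delta'/(2J)$. By Markov's inequality, the points which are not good occupy a proportion at most $2J\delta/\delta'$ of each interval $[-2^{-n},2^{-n}]$, $n\ge j_0$.

Let $Y^{(n)}$, $n\ge j_0$, be independent, each with the law of $2^{-n}Y$ conditioned on all nodes being good. For small $\delta$, the conditioning event has probability at least $1-C\delta/\delta'\ge1/2$. Set

$$S_{j_0}=I(Y^{(j_0)}),\qquad S_n=I(Y^{(n)})-I(Y^{(n-1)})\quad(n>j_0).$$

Each node of $S_n$ has a density bounded by $C2^n$, and $\|\mathbb ES_n-\psi_n\|_1\le C\delta/\delta'$.

Let $B^{(n)}$ be the union of the slices $B_t$ over the at most $2J$ nodes of $S_n$. Subadditivity gives $\mathcal M^{j_0}1_{B^{(n)}}(0)\le\delta'$. The induction hypothesis provides atoms $\tilde\Psi^{(n)}_{j'}$ vanishing on $B^{(n)}$. Their construction uses only conditioning and integration, so they depend measurably on the nodes. Define

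$$\tilde\Psi_{(n,j')}=\mathbb E\big[S_n\otimes\tilde\Psi^{(n)}_{j'}\big].$$

Each measure inside the expectation has the required support and moments, and vanishes on $B$. The bound on the node densities shows that the expectation has a density bounded by $C2^{n+|j'|}$. Moreover,

$$\|\tilde\Psi_{(n,j')}-\psi_n\otimes\Psi_{j'}\|_1\le C\eta'+C\delta/\delta',$$

which is at most $\eta$ for suitable $\eta'$ and $\delta$.

Finally, sum the Fourier transforms over $j'$. The Fourier bound in the proof of Lemma 2 justifies exchanging the sum and the expectation, and the result is $\mathbb E\hat S_n(\omega_1)$. The sum over $n$ telescopes to $1$, since the nodes tend to zero and the interpolation weights are bounded and sum to one. ∎

**Proof of Lemma 6.** We first prove the following claim for a finite positive measure $\rho$ and $\alpha>0$: for $z$ outside a set of measure at most $3^d\|\rho\|/\alpha$, the set $\{j:A_j\rho(z)>(2+4^d)\alpha\}$ is thin.

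Take the maximal half-open dyadic cubes $Q$ with $\rho(Q)>\alpha|Q|$. They satisfy $\rho(Q)\le2^d\alpha|Q|$, and $\rho\le\alpha\,dx$ outside their union. We consider points $z$ outside all the closed cubes $3Q$. This excludes a set of measure at most $3^d\|\rho\|/\alpha$.

Fix $0<\sigma<1$. Let $\rho^{(k)}$ be the restriction of $\rho$ to the cubes whose side lies in

$$\mathcal I_k=\big[2^{-2^{k+2}},\,2^{-\sigma2^k}\big].$$

Each cube is counted at most $C_\sigma$ times, so $\sum_k\|\rho^{(k)}\|<\infty$.

Suppose that $2^k\le|j|<2^{k+1}$, $\min j\ge\sigma|j|$ and $|l|\le|j|$. All half-sides of $R=z+R_{j+l}$ then lie in $\mathcal I_k$. Cubes with side above this interval miss $R$. Cubes with side below it which meet $R$ lie in $z+2R_{j+l}$. Therefore

$$\rho(R)\le(1+4^d)\alpha|R|+\rho^{(k)}(R). \tag{15}$$

For a class $e\in\mathbb Z^d/\mathbb Z\mathbf 1$, the boxes $R_j$, $j\in e$, are homothetic. Let $M_e$ be their centered maximal operator. After a linear change of variables, the Hardy–Littlewood inequality gives $|\{M_e\rho>\alpha\}|\le3^d\|\rho\|/\alpha$.

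The indices with $|j|<2^{k+1}$ belong to a set $\mathcal E_k$ of at most $C2^{k(d-1)}$ classes. Define

$$F_k(z)=2^{-k(d-1)}\sum_{e\in\mathcal E_k}\sum_{l\in\mathbb N^d}1\big\{M_{e+l}\rho^{(k)}(z)>2^{|l|/4}\alpha\big\}.$$

Then $\int F_k\le C\|\rho^{(k)}\|/\alpha$. These integrals are summable, so $F_k\to0$ almost everywhere.

It remains to treat $|l|>|j|$. By Fubini's theorem and Markov's inequality, the set where $\rho(z+R_{j+l})>2^{|l|/4}\alpha|R_{j+l}|$ has measure at most $2^{-|l|/4}\|\rho\|/\alpha$. These bounds are summable over all pairs with $|l|>|j|$. Almost every $z$ therefore belongs to only finitely many of these sets.

Distinct indices with the same value of $|j|$ have distinct classes. Also, at most $(C\sigma+o(1))n^{d-1}$ indices satisfy $|j|=n$ and $\min j<\sigma n$. By (15), for almost every point considered and $2^k\le n<2^{k+1}$,

$$\#\{j:|j|=n,\ A_j\rho(z)>(2+4^d)\alpha\}\le\big(C\sigma+F_k(z)+o(1)\big)n^{d-1}.$$

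Letting $\sigma\to0$ along a sequence proves the claim.

Now fix $\alpha,\epsilon>0$. Write $\mu=h\,dx+\mu_1+\mu_2$, where $h$ is continuous, $\mu_1\ge0$ is carried by a compact null set, and $\|\mu_2\|\le\epsilon$. Then $\|p-h\|_1\le\epsilon$, so $|p-h|\le\alpha$ outside a set of measure at most $\epsilon/\alpha$. At any remaining point outside the compact null set,

$$A_j\rho_z(z)\le2\alpha+A_j|\mu_2|(z)$$

as soon as $\min j$ is large enough, hence outside a thin set of indices. By the claim applied to $|\mu_2|$, the set $\{j:A_j\rho_z(z)>(4+4^d)\alpha\}$ is thin for all $z$ outside a set of measure at most $C\epsilon/\alpha$. Let $\epsilon\to0$, and then let $\alpha\to0$ along a sequence. ∎
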